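# A Short Proof of Braun's Error Bounds for the Eigenvalues of the Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Braun (2006) bounded the distance between an eigenvalue of the kernel matrix and its population counterpart by a term proportional to that eigenvalue plus a truncation error. We give a shorter proof of this theorem and of the accompanying estimates for bounded eigenfunctions and bounded kernels. The perturbation bound follows from evaluating the quadratic form of the kernel matrix at two vectors. No perturbation theorem is used, and the spectrum of the truncated matrix never appears. The three estimates of the relative error term follow from a single computation, without a union bound over matrix entries. The argument assumes only the spectral theorem and the Cauchy–Schwarz and Markov inequalities, and its constants are at least as good as the original ones.

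**Keywords:** kernel matrix, eigenvalues, relative perturbation bounds, elementary proofs

## 1. Introduction

Kernel principal component analysis estimates variances in feature space by the eigenvalues of a kernel matrix. For smooth kernels most of these variances are tiny, so an error bound is informative only if it shrinks together with the eigenvalue being estimated. Braun (2006) obtained finite sample bounds of this kind for individual eigenvalues. His main result is a deterministic inequality, together with estimates of its two error terms for two classes of kernels.

The proofs of the deterministic inequality that we know go through intermediate spectra. The kernel matrix is compared with a truncated matrix by an additive perturbation theorem. The truncated matrix is then compared with a diagonal matrix of a different size by a multiplicative one.

We show that both comparisons can be omitted. The kernel matrix is a sum of rank-one matrices in two ways: through its eigenvectors, and through the sampled eigenfunctions. We take a combination of the first $i$ vectors of one expansion that is orthogonal to the first $i-1$ vectors of the other. This bounds the $i$th eigenvalue from one side, and exchanging the two expansions bounds it from the other. Each bound is one chain of inequalities.

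### Overview

Section 2 states the results, numbered as in Braun (2006). Section 3 proves the perturbation bound and Section 4 the estimates. Section 5, which the main results do not depend on, treats convergence rates. Section 6 compares the proof with earlier ones and identifies the borrowed ideas, and Section 7 concludes. The deviation inequality we need is proved in the Appendix.

## 2. The Main Results

### 2.1 Preliminaries

Let $(\mathcal X,\mu)$ be a probability space and let

$$k(x,y)=\sum_{j\ge1}\lambda_j\psi_j(x)\psi_j(y),\qquad x,y\in\mathcal X,$$

be a Mercer kernel. Here $\lambda_1\ge\lambda_2\ge\dots\ge0$ is summable and the $\psi_j$ are orthonormal in $L^2(\mu)$. Put $\Lambda_{>r}=\sum_{j>r}\lambda_j$.

Given points $X_1,\dots,X_n$, the kernel matrix $\mathbf K$ has entries $k(X_p,X_q)/n$. Denote its eigenvalues by $l_1\ge\dots\ge l_n$ and corresponding orthonormal eigenvectors by $u_1,\dots,u_n$. With $v_j=n^{-1/2}(\psi_j(X_1),\dots,\psi_j(X_n))^\top$, the two expansions are

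$$u^\top\mathbf Ku=\sum_{j=1}^n l_j\langle u,u_j\rangle^2=\sum_{j\ge1}\lambda_j\langle u,v_j\rangle^2,\qquad u\in\mathbb R^n. \tag{1}$$

In particular $l_n\ge0$. For a truncation point $r$, define

$$\Psi=[v_1,\dots,v_r],\qquad \mathbf C^r=\Psi^\top\Psi-\mathbf I_r,\qquad \mathbf E^r=\sum_{j>r}\lambda_jv_jv_j^\top .$$

We write $|\cdot|$ for the length of a vector, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Braun's relative and absolute error terms are

$$C(r,n)=\|\mathbf C^r\|,\qquad E(r,n)=\lambda_r+\|\mathbf E^r\|.$$

In probabilistic statements, $X,X_1,\dots,X_n$ are independent with law $\mu$, and $0<\delta<1$.

### 2.2 The Basic Perturbation Bound

**Theorem 1 (Basic Perturbation Bound)** *For arbitrary points $X_1,\dots,X_n$ and all $1\le i,r\le n$,*

$$|l_i-\lambda_i|\le\lambda_i\|\mathbf C^r\|+\lambda_r+\|\mathbf E^r\|.$$

*Moreover, the term $\lambda_r$ may be replaced by $\lambda_{r+1}$, and by $0$ if $i\le r$.*

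The last sentence is a small improvement supplied by the proof. Since $r$ is arbitrary, we also obtain the following.

**Corollary 2** *For $1\le i\le n$, we have $|l_i-\lambda_i|\le\min_{1\le r\le n}\big(\lambda_iC(r,n)+E(r,n)\big)$.*

### 2.3 Estimates I: Bounded Eigenfunctions

In the $O$-statements below, $r\ge2$, and the implied constants depend only on $\delta$ and on $M$ or $K$.

**Theorem 3 (Bounded Eigenfunctions)** *Suppose that $|\psi_j(x)|\le M$ for all $j$ and $x$, and let $1\le r\le n$. With probability greater than $1-\delta$,*

$$C(r,n)<M^2r\sqrt{\frac2n\log\frac{r(r+1)}\delta},\qquad E(r,n)\le\lambda_r+M^2\Lambda_{>r},$$

*and hence $|l_i-\lambda_i|=O(\lambda_ir\sqrt{\log r}\,n^{-1/2}+\Lambda_{>r})$ for all $i\le n$.*

### 2.4 Estimates II: Bounded Kernel Function

**Theorem 4 (Bounded Kernel Function)** *Suppose that $k(x,x)\le K$ for all $x$, and let $1\le r\le n$ with $\lambda_r>0$. With probability greater than $1-\delta$,*

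$$\begin{aligned}C(r,n)&<r\sqrt{\frac{2K}{n\lambda_r}\log\frac{2r(r+1)}\delta}+\frac{4Kr}{3n\lambda_r}\log\frac{2r(r+1)}\delta,\\ E(r,n)&<\lambda_r+\Lambda_{>r}+\sqrt{\frac{2K\Lambda_{>r}}n\log\frac2\delta}+\frac{2K}{3n}\log\frac2\delta,\end{aligned}\tag{2}$$

*and hence, for all $i\le n$,*

$$|l_i-\lambda_i|=O\Big(\lambda_ir\sqrt{\tfrac{\log r}{n\lambda_r}}+\tfrac{\lambda_ir\log r}{n\lambda_r}+\Lambda_{>r}+\sqrt{\tfrac{\Lambda_{>r}}n}+\tfrac1n\Big).$$

*Alternatively, with probability greater than $1-\delta$,*

$$C(r,n)<r\sqrt{\frac{r(r+1)K}{\lambda_rn\delta}},\qquad E(r,n)\le\lambda_r+\Lambda_{>r}+\sqrt{\frac{2K\Lambda_{>r}}{n\delta}},\tag{3}$$

*and hence $|l_i-\lambda_i|=O\big(\lambda_ir^2/\sqrt{n\lambda_r}+\Lambda_{>r}+\sqrt{\Lambda_{>r}/n}\big)$. The second inequality in (3) is strict if $\Lambda_{>r}>0$.*

Braun prints the bounds on $E(r,n)$ in Theorem 3 and in (3) with a strict sign. Both are equalities when $\Lambda_{>r}=0$, so we have corrected the sign.

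## 3. The Basic Perturbation Bound

Both test vectors below exist because $i-1$ homogeneous linear equations in $i$ unknowns have a solution of length one.

**Proof (of Theorem 1)** Let $c=\|\mathbf C^r\|$. For a unit vector $a\in\mathbb R^r$, the number $|\Psi a|^2=1+a^\top\mathbf C^ra$ lies in $[1-c,1+c]$. In particular, $\|\Psi^\top\|^2=\|\Psi\|^2\le1+c$.

*Upper bound.* Choose $u=\sum_{j\le i}a_ju_j$ with $\sum a_j^2=1$, orthogonal to $v_1,\dots,v_{i-1}$. By (1),

$$l_i\le u^\top\mathbf Ku=\sum_{i\le j\le r}\lambda_j\langle u,v_j\rangle^2+u^\top\mathbf E^ru\le\lambda_i|\Psi^\top u|^2+\|\mathbf E^r\|\le\lambda_i(1+c)+\|\mathbf E^r\|.$$

This includes the case $i>r$, in which the sum is empty.

*Lower bound.* If $i>r$, then $\lambda_i-l_i\le\lambda_i\le\lambda_{r+1}\le\lambda_r$. If $i\le r$, choose $v=\sum_{j\le i}b_jv_j$ with $\sum b_j^2=1$, orthogonal to $u_1,\dots,u_{i-1}$. By (1) and the Cauchy–Schwarz inequality,

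$$l_i|v|^2\ge v^\top\mathbf Kv\ge\lambda_i\sum_{j\le i}\langle v,v_j\rangle^2\ge\lambda_i\Big(\sum_{j\le i}b_j\langle v,v_j\rangle\Big)^2=\lambda_i|v|^4. \tag{4}$$

Thus $l_i\ge\lambda_i|v|^2$, which also holds if $v=0$. Since $v$ is the image of a unit vector under $\Psi$, we have $|v|^2\ge1-c$, and so $l_i\ge\lambda_i(1-c)$. ■

## 4. Estimates I and II

We treat the two classes of kernels together. Each error term is controlled by one sample mean, to which we apply the following known inequalities (Pinelis and Sakhanenko, 1986; Pinelis, 1994). The Appendix proves them in full.

**Lemma 5** *Let $\bar Y$ be the mean of $n$ independent copies of a centered random vector $Y$ in a real separable Hilbert space. Suppose that $|Y|\le B$ and $\mathbb E|Y|^2<\sigma^2$, where $B,\sigma>0$. Then, for $t>0$,*

- *(a) $\mathbb P\{|\bar Y|\ge\sigma\sqrt{t/n}\}<1/t$,*
- *(b) $\mathbb P\{|\bar Y|\ge B\sqrt{2t/n}\}<2e^{-t}$,*
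- *(c) $\mathbb P\{|\bar Y|\ge\sigma\sqrt{2t/n}+Bt/(3n)\}<2e^{-t}$.*

*If $Y$ is real-valued and $|\bar Y|$ is replaced by $\bar Y$, the probability in (c) is at most $e^{-t}$.*

### 4.1 The Relative Error Term

Let $\phi=(\psi_1(X),\dots,\psi_r(X))^\top$ and $z=|\phi|^2$. Then $z\le L$, where

$$L=M^2r\ \text{ in Theorem 3},\qquad L=K/\lambda_r\ \text{ in Theorem 4}.$$

The second value is admissible because $\lambda_rz\le k(X,X)$. In both cases $1\le r=\mathbb Ez\le L$.

The matrix $\mathbf C^r$ is the mean of $n$ independent copies of the centered matrix $Y=\phi\phi^\top-\mathbf I_r$, and

$$\|Y\|_F^2=z^2-2z+r .$$

This convex function of $z$ is at most $L^2$ at both endpoints of $[0,L]$, and therefore on the whole interval. Its expectation is $\mathbb Ez^2-r<rL$. Since $\|\mathbf C^r\|\le\|\mathbf C^r\|_F$, Lemma 5 bounds $C(r,n)$ with

$$B=L,\qquad\sigma^2=rL. \tag{5}$$

### 4.2 The Absolute Error Term

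Here we keep Braun's use of the trace. Let $h=\sum_{j>r}\lambda_j\psi_j^2$. As $\mathbf E^r$ is positive semidefinite,

$$\|\mathbf E^r\|\le\operatorname{tr}\mathbf E^r=\frac1n\sum_{p=1}^nh(X_p). \tag{6}$$

Integrating the nonnegative series term by term gives $\mathbb Eh(X)=\Lambda_{>r}$. In the setting of Theorem 4 we have $0\le h\le K$, so $\operatorname{Var}h(X)\le K\Lambda_{>r}-\Lambda_{>r}^2$. If $\Lambda_{>r}>0$, Lemma 5 therefore applies to $h(X)-\Lambda_{>r}$ with

$$B=K,\qquad\sigma^2=K\Lambda_{>r}. \tag{7}$$

If $\Lambda_{>r}=0$, then $\mathbf E^r=0$ and all the stated bounds on $E(r,n)$ are immediate.

### 4.3 The Final Result

**Proof (of Theorem 3)** By (5) and Lemma 5(b), with probability greater than $1-\delta$,

$$C(r,n)<M^2r\sqrt{\frac2n\log\frac2\delta}.$$

This suffices because $2\le r(r+1)$. The bound on $E(r,n)$ follows from (6) and $h\le M^2\Lambda_{>r}$. ■

**Proof (of Theorem 4)** Apply Lemma 5(c) with (5) and $t=\log(4/\delta)$, and its one-sided form with (7) and $t=\log(2/\delta)$. Then

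$$\begin{aligned}C(r,n)&<\sqrt{\frac{2rK}{n\lambda_r}\log\frac4\delta}+\frac K{3n\lambda_r}\log\frac4\delta,\\ \|\mathbf E^r\|&<\Lambda_{>r}+\sqrt{\frac{2K\Lambda_{>r}}n\log\frac2\delta}+\frac K{3n}\log\frac2\delta\end{aligned}$$

hold together with probability greater than $1-\delta$. They imply (2), since $r\ge1$.

Using Lemma 5(a) with $t=2/\delta$ in both places gives instead

$$C(r,n)<\sqrt{\frac{2rK}{\lambda_rn\delta}},\qquad\|\mathbf E^r\|\le\Lambda_{>r}+\sqrt{\frac{2K\Lambda_{>r}}{n\delta}},$$

where the second inequality is strict if $\Lambda_{>r}>0$. These imply (3). ■

The $O$-statements in both theorems follow by substitution into Theorem 1, with its term $\lambda_r$ replaced by $\lambda_{r+1}\le\Lambda_{>r}$.

## 5. Asymptotic Rates

Braun derives convergence rates by optimizing $r$ in four separate cases, and each resulting rate is slower than $n^{-1/2}$. With the test vectors of Section 3 one can avoid this optimization by capping the eigenvalues at $\lambda_i$.

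**Proposition 6** *Fix $i\le n$. Put $w_j=\min(\lambda_i,\lambda_j)$ and $m=\sum_jw_j=i\lambda_i+\Lambda_{>i}$, and suppose that $\sum_jw_j\psi_j^2\le R$ on $\mathcal X$. With probability greater than $1-\delta$,*

$$|l_i-\lambda_i|\le\sqrt{\frac{2Rm}n\log\frac2\delta}+\frac{2R}{3n}\log\frac2\delta .$$

*One may take $R=M^2m$ for bounded eigenfunctions and $R=K$ for bounded kernels.*

**Proof** Let $A:\ell^2\to\mathbb R^n$ have columns $\sqrt{w_j}\,v_j$, let $W=\operatorname{diag}(w_j)$, and put $\Delta=A^\top A-W$. The test vector $u$ of Section 3 gives

$$l_i\le\sum_{j\ge i}\lambda_j\langle u,v_j\rangle^2=|A^\top u|^2\le\|A^\top A\|\le\lambda_i+\|\Delta\|.$$

The leading $i\times i$ block of $\Delta$ is $\lambda_i\mathbf C^i$, so the lower bound of Section 3 with $r=i$ gives $l_i\ge\lambda_i-\|\Delta\|$.

If $\lambda_i=0$, then $\Delta=0$ and we are done. Otherwise, let $\xi=(\sqrt{w_j}\,\psi_j(X))_{j\ge1}$. The operator $\Delta$ is the mean of $n$ independent copies of the centered Hilbert–Schmidt operator $Y=\xi\xi^\top-W$. We have

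$$\|Y\|_F\le R+m\le2R,\qquad\mathbb E\|Y\|_F^2=\mathbb E|\xi|^4-\|W\|_F^2<Rm,$$

and Lemma 5(c) gives the claim. ■

The error is thus $O(n^{-1/2})$ in all four cases, with a leading coefficient that tends to zero as $i$ grows.

## 6. Related Work

Theorems 1, 3 and 4 are due to Braun (2006), and truncation of the kernel appears earlier in Koltchinskii and Giné (2000). Braun's proof has twelve auxiliary lemmas and corollaries. It quotes the theorems of Weyl and Ostrowski, the latter extended to rectangular matrices by padding and continuity, and the inequalities of Hoeffding, Bernstein and Chebyshev.

Later work offers two replacements for the Ostrowski step. Barzilai and Shamir (2024) prove a rectangular version from the Courant–Fischer theorem and two counting lemmas of Dancis (1986). Alternatively, one can use the monotonicity of eigenvalues in the semidefinite order, as Ostrovskii and Rudi (2019, Section 6.1) do for covariance estimators.

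The second replacement gives the shortest route to Theorem 1 that we can assemble from earlier work. With $D=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, it compares spectra along the chain

$$\mathbf K\ \longrightarrow\ \Psi D\Psi^\top\ \longrightarrow\ D^{1/2}\Psi^\top\Psi D^{1/2}\ \longrightarrow\ D .$$

The first arrow needs Weyl's inequality on both sides. The second needs the equality of the nonzero spectra of $AA^\top$ and $A^\top A$. The third needs monotonicity on both sides. That route thus consists of a transfer between dimensions and four eigenvalue comparisons, each resting on a dimension count. Section 3 makes two dimension counts and uses neither intermediate matrix.

The dimension count is the classical idea behind the Courant–Fischer theorem. Using the leading population directions for a lower bound and the trailing ones for an upper bound is also known; see Gittens and Tropp (2011) and Jirak and Wahl (2023). Our simplification is to do this directly in $\mathbb R^n$ with the non-orthogonal vectors $v_j$. The Cauchy–Schwarz step in (4) makes this possible even when they are linearly dependent.

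In Section 4, the trace bound and the variance bound for $h$ are Braun's. Treating an empirical covariance as a mean in a Hilbert space is standard (see Rosasco et al., 2010). We observe that the two numbers in (5) imply all three of Braun's entrywise estimates, constants included. Lemma 5 and the use of the hyperbolic cosine in its proof come from Pinelis and Sakhanenko (1986) and Pinelis (1994).

Scaling bounds with rate $n^{-1/2}$, like Proposition 6, are not new in kind. Araya Valdivia (2018), Jirak and Wahl (2023), and Stankewitz and Wahl (2026) obtain refined bounds under various hypotheses, with tools such as matrix concentration, $U$-statistics and perturbation expansions. We do not claim to improve on them.

## 7. Conclusion and Outlook

Braun's perturbation bound follows from testing two expansions of the kernel matrix against each other, and his estimates follow from one deviation lemma. The proof also shows that for $i\le r$ the truncation error enters only the upper bound on $l_i$. Positivity of the kernel is used in (4), where the terms with $j>i$ are discarded. It would be interesting to find an equally direct argument for the indefinite kernels studied by Araya Valdivia (2018).

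## Appendix A. Supplementary Results

**Proof (of Lemma 5)** Part (a) is Markov's inequality, since $\mathbb E|\bar Y|^2=\mathbb E|Y|^2/n<\sigma^2/n$.

For the other parts, fix a vector $x=a\omega$ with $a\ge0$ and $|\omega|=1$. Given $y$ and $b\ge|y|$, write $\langle\omega,y\rangle=\theta b$ with $|\theta|\le1$, taking $\theta=0$ if $b=0$. Then

$$|x+y|^2\le a^2+b^2+2\theta ab=\tfrac{1+\theta}2(a+b)^2+\tfrac{1-\theta}2(a-b)^2 .$$

The function $\cosh\sqrt z=\sum_pz^p/(2p)!$ is increasing and convex on $[0,\infty)$, so

$$\cosh|x+y|\le\cosh a\cosh b+\theta\sinh a\sinh b. \tag{8}$$

Put $y=sY$ with $s>0$, so that $\mathbb E(\theta b)=s\langle\omega,\mathbb EY\rangle=0$. We use two choices of $b$.

*First choice: $b=sB$.* The last term in (8) has mean zero. Hence

$$\mathbb E\cosh|x+sY|\le e^{g(s)}\cosh|x| \tag{9}$$

with $g(s)=s^2B^2/2$, because $\cosh b\le e^{b^2/2}$.

*Second choice: $b=s|Y|$, where $sB<3$.* We have $\theta\sinh b\le\theta b+(\sinh b-b)$ and $\sinh a\le\cosh a$. The right side of (8) therefore has mean at most $\cosh a\cdot\mathbb E(e^b-b)$. Since $p!\ge2\cdot3^{p-2}$ for $p\ge2$,

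$$\mathbb E\big(e^{s|Y|}-s|Y|\big)\le1+\sum_{p\ge2}\frac{s^p\sigma^2B^{p-2}}{p!}\le e^{g(s)},\qquad g(s)=\frac{s^2\sigma^2}{2(1-sB/3)}. \tag{10}$$

So (9) holds for this $g$ too.

In either case, applying (9) to one independent summand at a time gives $\mathbb E\cosh(ns|\bar Y|)\le e^{ng(s)}$. Markov's inequality and $\cosh z>e^z/2$ now yield

$$\mathbb P\Big\{|\bar Y|\ge\frac t{ns}+\frac{g(s)}s\Big\}<2e^{-t}.$$

The first $g$ with $1/s=B\sqrt{n/(2t)}$ gives (b). The second with $1/s=B/3+\sigma\sqrt{n/(2t)}$ gives (c).

For real $Y$, comparison of power series and (10) show that $\mathbb Ee^{sY}=\mathbb E(e^{sY}-sY)\le e^{g(s)}$. Markov's inequality for $e^{ns\bar Y}$, with the same $s$ as in (c), gives the one-sided bound. ■
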